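# TOPOLOGICAL STABILITY OF MATHEMATICAL PROGRAMS WITH VANISHING AND COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study programs with vanishing constraints, complementarity constraints, or both, whose data are continuously differentiable and whose feasible set is compact. We prove that the feasible set keeps its topological type under all $C^1$-small perturbations if and only if one explicit condition of Mangasarian-Fromovitz type holds at every feasible point. For vanishing constraints, this condition is strictly stronger than MPVC-MFCQ. For complementarity constraints, it is the condition MFC of Jongen, Rückmann and Shikhman. Stability was known there under a condition SMFC that was conjectured to be equivalent to MFC; we disprove this equivalence. Our main tool is a new implicit function theorem: a piecewise $C^1$ map whose generalized Jacobian at a point consists of surjective matrices becomes a linear projection after a local bi-Lipschitz change of variables.

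**Key Words:** Vanishing constraints, Complementarity constraints, Constraint qualifications, Topological stability, Nonsmooth implicit function theorem

**Mathematics Subject Classification:** 90C31, 90C33, 49J52

## 1 Introduction

We study the program

$$
\begin{array}{lll}
\min & f(x)\\
\text{s.t.} & g_i(x)\le 0 & \forall i=1,\dots,m,\\
& h_j(x)=0 & \forall j=1,\dots,p,\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0 & \forall i=1,\dots,l,\\
& P_i(x)\ge 0,\quad Q_i(x)\ge 0,\quad P_i(x)Q_i(x)=0 & \forall i=1,\dots,k,
\end{array}\tag{1}
$$

where all functions map $\mathbb R^n$ to $\mathbb R$ and are of class $C^1$. For $k=0$, this is a *mathematical program with vanishing constraints* (MPVC), a model that comes from structural optimization [1]. For $l=0$, it is a *mathematical program with equilibrium constraints* (MPEC).

The Mangasarian-Fromovitz constraint qualification (MFCQ) usually fails for (1). Since algorithms and sensitivity results need conditions of this kind, Hoheisel and Kanzow [8] introduced a substitute for MPVCs, called MPVC-MFCQ. Like the earlier MPEC-MFCQ from [11], it is obtained by imposing MFCQ on an auxiliary program.

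For standard programs, however, MFCQ has an intrinsic meaning. Guddat, Jongen and Rückmann [7] showed that it holds everywhere on a compact feasible set if and only if this set is *topologically stable*, that is, unchanged up to homeomorphism by $C^1$-small perturbations of the data. We ask which condition plays this role for (1).

For complementarity constraints, the question was taken up by Jongen, Rückmann and Shikhman [9], see also [13]. They proposed a Mangasarian-Fromovitz condition (MFC) and a strong version (SMFC), which makes Clarke's implicit function theorem [2] applicable. They proved local stability under SMFC, and showed that the two conditions agree for $k=2$, for $k=n$, and under linear independence. The conjectured equivalence in general is the subject of [4], where the case $k=3$ is settled. To our knowledge, it has remained open whether MFC alone gives stability, or even a manifold. For MPVCs, the topology of lower level sets was studied in [5] under linear independence, but we know of no characterization of stability.

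This paper answers the question for the whole class (1).

- A compact feasible set of (1) is topologically stable if and only if a multiplier condition, called TSCQ, holds at all of its points. The homeomorphisms can then be chosen as bi-Lipschitz maps of $\mathbb R^n$ (Theorem 4.4).
- Let $F$ be piecewise $C^1$ and let all matrices in Clarke's generalized Jacobian at a point have full row rank. Then, near this point, $F$ is a linear projection in suitable bi-Lipschitz coordinates (Theorem 3.3). Clarke's theorem needs in addition one fixed subspace on which all these matrices are invertible.
- MFC does not imply SMFC (Theorem 5.2). Hence the sufficiency part of our characterization cannot be obtained by reducing MFC to SMFC.

Section 2 contains the definitions and Section 3 the implicit function theorem. In Section 4, we prove the characterization and draw some consequences. Section 5 compares TSCQ with the known constraint qualifications, and Section 6 lists open points.

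*Notation:* We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $B(x,R)$ for an open ball. For $C\ge1$, a map $\Psi$ is *$C$-bi-Lipschitz* if $C^{-1}|x-x'|\le|\Psi(x)-\Psi(x')|\le C|x-x'|$ on its domain. A continuous map $F$ is a *continuous selection* of $f^1,\dots,f^N$ if $F(x)\in\{f^1(x),\dots,f^N(x)\}$ for all $x$. It is *piecewise $C^1$* if it is locally a continuous selection of finitely many $C^1$ maps. For a $C^1$ map $\Delta$, we put $\|\Delta\|:=\sup_x(|\Delta(x)|+|\Delta'(x)|)$.

## 2 Preliminaries

Put

$$\mathcal V:=\{(a,b)\mid b\ge0,\ ab\le0\},\qquad \mathcal C:=\{(a,b)\mid \min\{a,b\}=0\}.$$

The set $\mathcal V$ consists of the quadrant $\mathbb R_-\times\mathbb R_+$ and the ray $\mathbb R_+\times\{0\}$. We collect the constraint functions in the map $\Phi:=\big(g,h,(G_i,H_i)_i,(P_i,Q_i)_i\big)$ and define

$$D:=\mathbb R_-^m\times\{0\}^p\times\mathcal V^l\times\mathcal C^k,\qquad X(\Delta):=(\Phi+\Delta)^{-1}(D).$$

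Then $X:=X(0)$ is the feasible set of (1).

**Definition 2.1** *Let $X$ be compact, and let $W$ be an open ball containing $X$. Then $X$ is* topologically stable *if there is an $\varepsilon>0$ such that $X(\Delta)$ is homeomorphic to $X$ for all $C^1$ maps $\Delta$ with compact support in $W$ and $\|\Delta\|<\varepsilon$.*

The ball $W$ only prevents new feasible points from appearing far away. Theorem 4.4 shows that its choice is irrelevant.

As in [8], we divide the vanishing constraints at a feasible point into the index sets $I_{+-},I_{+0},I_{0-},I_{0+},I_{00}$, whose subscripts are the signs of $H_i$ and $G_i$, in this order. We use the same notation at points $y\in D$. For such a point, let $\Lambda(y)$ be the product of the following closed cones, one for each factor of $D$.

| Constraint | Position | Cone |
|---|---|---|
| $g_i$ | $g_i<0$; $\ g_i=0$ | $\{0\}$; $\ \mathbb R_+$ |
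| $h_j$ | | $\mathbb R$ |
| $(G_i,H_i)$ | $I_{+-}$; $\ I_{+0}$; $\ I_{0-}$ | $\{(0,0)\}$; $\ \mathbb R_+\times\{0\}$; $\ \{0\}\times\mathbb R_-$ |
| $(G_i,H_i)$ | $I_{0+}$; $\ I_{00}$ | $\{0\}\times\mathbb R$; $\ \mathbb R^2$ |
| $(P_i,Q_i)$ | $P_i=0<Q_i$; $\ Q_i=0<P_i$ | $\mathbb R\times\{0\}$; $\ \{0\}\times\mathbb R$ |
| $(P_i,Q_i)$ | $P_i=Q_i=0$ | $\{(\alpha,\beta)\mid\alpha\beta\ge0\}$ |

Note that $\Lambda(y')\subseteq\Lambda(y)$ for all $y'\in D$ near $y$.

**Definition 2.2** *The* topological stability constraint qualification *(TSCQ for short) holds at $x^*\in X$ if*

$$\Phi'(x^*)^T\zeta=0,\quad \zeta\in\Lambda(\Phi(x^*))\quad\Longrightarrow\quad\zeta=0.$$

Next we recall the two conditions from [9].

**Definition 2.3** *Let $m=p=l=0$ and $x^*\in X$. Let $C_i$ be the convex hull of the gradients at $x^*$ of those functions among $P_i,Q_i$ that vanish at $x^*$. Then*

*(a)* MFC *holds at $x^*$ if any vectors $w_1\in C_1,\dots,w_k\in C_k$ are linearly independent.*

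*(b)* SMFC *holds at $x^*$ if there is a $k$-dimensional subspace $E$ such that the orthogonal projections onto $E$ of any such vectors are linearly independent.*

The pairs $(\alpha,\beta)$ with $\alpha\beta\ge0$ are exactly the real multiples of pairs of convex weights. Hence MFC and TSCQ coincide for $m=p=l=0$.

All homeomorphisms in our sufficiency proofs are built from the following observation.

**Lemma 2.4** *Let $B\subseteq\mathbb R^n$ be an open ball, and let $\Psi,\tilde\Psi:B\to\mathbb R^n$ be $C$-bi-Lipschitz maps that agree outside a compact subset of $B$. Then $\Psi(B)=\tilde\Psi(B)$. The map $\varphi:=\Psi^{-1}\circ\tilde\Psi$, extended by the identity, is a $C^2$-bi-Lipschitz homeomorphism of $\mathbb R^n$, and $|\varphi(x)-x|\le C|\tilde\Psi(x)-\Psi(x)|$ on $B$.*

**Proof.** Choose a closed ball $B'\subseteq B$ whose interior contains the compact subset. By invariance of domain and the Jordan-Brouwer theorem, both maps send the interior of $B'$ onto the bounded component of the complement of $\Psi(\partial B')=\tilde\Psi(\partial B')$. Hence their images agree. The maps $\varphi$ and $\varphi^{-1}$ are $C^2$-Lipschitz near every point, and therefore on $\mathbb R^n$. The last estimate follows from $\Psi(\varphi(x))=\tilde\Psi(x)$. $\square$

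## 3 An Implicit Function Theorem for Piecewise Smooth Maps

Let $r\le n$. We call a map $F$ with values in $\mathbb R^r$ *$C$-straight* on an open set $B\subseteq\mathbb R^n$ if there is a map $\rho:B\to\mathbb R^{n-r}$ such that $(F,\rho)$ is $C$-bi-Lipschitz on $B$. If we add a map with Lipschitz constant at most $1/(2C)$ to $F$, the sum is $2C$-straight with the same $\rho$.

The plan is to deform a continuous selection into one of its pieces in small steps, and to undo each step by a change of variables. This follows the classical homotopy method of singularity theory. The coordinates needed for a step come from an induction on the number of pieces, and they exist only on balls that shrink as one approaches the set where all pieces agree. The first lemma handles such balls by a covering of Whitney type, cf. [14].

**Lemma 3.1** *For each $C\ge1$ there are $\varepsilon>0$ and $C_1\ge1$, depending only on $n$ and $C$, with the following property. Let $d:\mathbb R^n\to\mathbb R_+$ be $1$-Lipschitz, put $\Omega:=\{d>0\}$, and let $F:\Omega\to\mathbb R^r$ be $C$-straight on $B(z,d(z))$ for every $z\in\Omega$. Let $\gamma:\mathbb R^n\to\mathbb R^r$ be $\varepsilon$-Lipschitz with $|\gamma|\le\varepsilon d$. Then there is a $C_1$-bi-Lipschitz homeomorphism $\varphi$ of $\mathbb R^n$, equal to the identity outside $\Omega$, such that*

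$$F\circ\varphi=F+\gamma\ \text{ on }\Omega,\qquad|\varphi^{-1}(x)-x|\le C_1d(x)\quad\forall x\in\mathbb R^n.$$

**Proof.** Choose a maximal family of points $z_\alpha\in\Omega$ such that the balls $B(z_\alpha,d_\alpha/100)$, $d_\alpha:=d(z_\alpha)$, are pairwise disjoint. This family is countable. By maximality, each $x\in\Omega$ satisfies $|x-z_\alpha|<(d(x)+d_\alpha)/100$ for some $\alpha$, and then $|x-z_\alpha|<d_\alpha/40$.

Put $B_\alpha:=B(z_\alpha,d_\alpha/2)$. If $B_\alpha$ meets $B_\beta$, then $d_\beta/d_\alpha\in[1/3,3]$. Comparing volumes, we see that each $B_\alpha$ meets at most $M:=900^n$ balls $B_\beta$, itself included. We can therefore divide the indices into $M$ classes such that the balls $B_\alpha$ within one class are pairwise disjoint.

Let $\psi_\alpha(x):=\max\{0,1-20|x-z_\alpha|/d_\alpha\}$. Then $\sum_\beta\psi_\beta\ge1/2$ on $\Omega$, so the functions $\vartheta_\alpha:=\psi_\alpha/\sum_\beta\psi_\beta$ form a partition of unity on $\Omega$. Each $\vartheta_\alpha$ has compact support in $B_\alpha$ and Lipschitz constant at most $c/d_\alpha$, where $c$ depends only on $n$. Since $|\gamma|\le2\varepsilon d_\alpha$ on $B_\alpha$, the map $\vartheta_\alpha\gamma$ is $(1+2c)\varepsilon$-Lipschitz.

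We use the following fact twice. Suppose that a map is $K$-Lipschitz on the closure of each member of a family of disjoint open balls, and agrees outside these balls with a $K$-Lipschitz map on $\mathbb R^n$. Then it is $K$-Lipschitz. To see this, split a segment where it leaves the ball containing its first endpoint and where it enters the ball containing its second endpoint.

Let $\gamma_s$ be the sum of the maps $\vartheta_\alpha\gamma$ over the $s$-th class. By this fact, $\gamma_s$ is $(1+2c)\varepsilon$-Lipschitz. Put $F_s:=F+\gamma_1+\dots+\gamma_s$, so that $F_0=F$ and $F_M=F+\gamma$. Choose $\varepsilon$ with $M(1+2c)\varepsilon\le1/(2C)$.

Let $\alpha$ belong to the $s$-th class, and let $(F,\rho_\alpha)$ be $C$-bi-Lipschitz on $B_\alpha$. Then $(F_{s-1},\rho_\alpha)$ and $(F_s,\rho_\alpha)$ are $2C$-bi-Lipschitz on $B_\alpha$ and agree outside the support of $\vartheta_\alpha$. Apply Lemma 2.4 on every ball of this class. Together with the fact above, this yields a $4C^2$-bi-Lipschitz homeomorphism $\varphi_s$ of $\mathbb R^n$ that preserves each of these balls, is the identity elsewhere, and satisfies $F_{s-1}\circ\varphi_s=F_s$.

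The map $\varphi:=\varphi_1\circ\dots\circ\varphi_M$ satisfies $F\circ\varphi=F+\gamma$. Each $\varphi_s^{-1}$ moves a point $x$ by at most $2d(x)$, and thus multiplies $d$ by at most $3$. Hence $|\varphi^{-1}(x)-x|\le3^Md(x)$, and we may take $C_1:=(4C^2)^M$. $\square$

The next result carries out the induction. It is essential that its constants do not depend on the radius.

**Proposition 3.2** *For $N\in\mathbb N$ and $L,C\ge1$ there are $\kappa\in(0,1]$ and $C'\ge1$, depending only on $n,N,L,C$, with the following property. Let $f^1,\dots,f^N:B(z,R)\to\mathbb R^r$ be $L$-Lipschitz, and let every convex combination of these maps (with constant weights) be $C$-straight on $B(z,R)$. Then every continuous selection $F$ of $f^1,\dots,f^N$ is $C'$-straight on $B(z,\kappa R)$.*

**Proof.** The case $N=1$ is trivial. Let $N\ge2$, and let $\kappa_0,C_0$ be the constants for $N-1$. After a translation and a rescaling of domain and range, we may assume that the ball is $B:=B(0,1)$.

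A continuous selection of $L$-Lipschitz maps on a convex set is $L$-Lipschitz, see [12, Chapter 4]. Hence

$$\delta(x):=\max_j|F(x)-f^j(x)|$$

is $2L$-Lipschitz. Define

$$F_t:=(1-t)F+tf^1\quad(t\in[0,1]),\qquad d(x):=\kappa_0\min\Big\{\frac{\delta(x)}{2L},\,1-|x|\Big\}\quad(x\in B),$$

and put $d:=0$ outside $B$. Then $d$ is $1$-Lipschitz.

Let $d(x)>0$, and let the index $j$ attain the maximum in $\delta(x)$. Then $F\ne f^j$ at every point of $B(x,d(x)/\kappa_0)\subseteq B$. On this ball, $F_t$ is therefore a continuous selection of the $N-1$ maps $(1-t)f^i+tf^1$, $i\ne j$. These maps are $L$-Lipschitz, and their convex combinations are convex combinations of $f^1,\dots,f^N$. By induction,

$$F_t\text{ is }C_0\text{-straight on }B(x,d(x))\text{ whenever }d(x)>0,\ t\in[0,1].\tag{2}$$

Let $\varepsilon,C_1$ be the constants of Lemma 3.1 for $C_0$. Put

$$S:=\Big\lceil\frac{14L}{\kappa_0\varepsilon}\Big\rceil,\qquad\kappa:=\min\Big\{\frac{\kappa_0}{2L},\ \frac1{4(1+C_1)^S}\Big\}.$$

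If $d(0)\ge\kappa$, then (2) with $t=0$ and $x=0$ proves the assertion.

Now let $d(0)<\kappa$. Then $\delta(0)<1$, and so $\delta\le3L$ on $B$. Let $\theta$ be a $4$-Lipschitz function with values in $[0,1]$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge3/4$. The map $\gamma:=\theta\,(f^1-F)$, extended by zero, is $14L$-Lipschitz and satisfies $|\gamma|\le\theta\delta\le12Ld/\kappa_0$.

By (2), Lemma 3.1 applies to $F_{s/S}$ and $\gamma/S$ for $s=0,\dots,S-1$. We obtain $C_1$-bi-Lipschitz homeomorphisms $\varphi_s$ with

$$F_{s/S}\circ\varphi_s=F_{(s+1)/S}\quad\text{on }B(0,1/2).\tag{3}$$

Equation (3) also holds at points with $d=0$, since there $\varphi_s$ is the identity and $F=f^1$.

Given $x_0\in B(0,\kappa)$, define $x_{s+1}:=\varphi_s^{-1}(x_s)$. From $|x_{s+1}-x_s|\le C_1d(x_s)\le C_1(d(0)+|x_s|)$ we get

$$|x_s|+d(0)\le(1+C_1)^s\big(|x_0|+d(0)\big)<1/2\qquad\forall s=0,\dots,S.$$

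Thus (3) gives $F_{s/S}(x_s)=F_{(s+1)/S}(x_{s+1})$ for every $s<S$, and so $F(x_0)=f^1(x_S)$. The map $x_0\mapsto x_S$ is $C_1^S$-bi-Lipschitz, and $f^1$ is $C$-straight on $B$. Hence $F$ is $CC_1^S$-straight on $B(0,\kappa)$. The constant $C':=\max\{C_0,CC_1^S\}$ covers both cases. $\square$

We can now state the main result of this section.

**Theorem 3.3** *Near $x^*\in\mathbb R^n$, let $F$ be a continuous selection of $C^1$ maps $f^1,\dots,f^N$ with values in $\mathbb R^r$. Assume that every matrix in $\operatorname{conv}\{(f^j)'(x^*)\mid j=1,\dots,N\}$ has rank $r$. Then there is a Lipschitz map $\rho$ with values in $\mathbb R^{n-r}$ such that $(F,\rho)$ is a bi-Lipschitz homeomorphism from a neighborhood of $x^*$ onto an open subset of $\mathbb R^n$.*

*In particular, this holds for every piecewise $C^1$ map $F$ such that all matrices in Clarke's generalized Jacobian $\partial F(x^*)$ have rank $r$.*

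**Proof.** For $A$ in the convex hull, let the rows of $T_A$ form an orthonormal basis of $\ker A$. By compactness, the linear maps $(A,T_A)$ are $C$-bi-Lipschitz with a common constant $C$. On a small ball around $x^*$, all maps $x\mapsto f^j(x)-(f^j)'(x^*)x$ have Lipschitz constant at most $1/(2C)$. Every convex combination of the $f^j$ is therefore $2C$-straight on this ball, and Proposition 3.2 applies. The image of $(F,\rho)$ is open by invariance of domain.

A piecewise $C^1$ map is, near $x^*$, a continuous selection of its essentially active pieces, and $\partial F(x^*)$ is the convex hull of their Jacobians at $x^*$, see [12, Chapter 4]. This gives the second statement. $\square$

Clarke's theorem corresponds to a linear map $\rho$. The map $\rho$ constructed here is nonlinear in general.

## 4 Characterization of Stable Feasible Sets

We first use Theorem 3.3 to construct charts for all perturbed feasible sets at once.

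**Lemma 4.1** *Let TSCQ hold at $x^*\in X$, and put $q:=|I_{00}|$ and $e:=p+k+|I_{0+}|$. Then there are $\iota\in\{0,1\}$, a ball $B$ around $x^*$, constants $C,\varepsilon>0$ and a $C$-Lipschitz map $\Theta:B\times B(0,\varepsilon)\to\mathbb R^n$ with the following property. For $\|\Delta\|<\varepsilon$, the map $\Psi_\Delta(x):=\Theta(x,\Delta(x))$ is $C$-bi-Lipschitz on $B$, and*

$$X(\Delta)\cap B=\Psi_\Delta^{-1}\big(\{0\}^e\times\mathbb R_-^\iota\times\mathcal V^q\times\mathbb R^{n-e-\iota-2q}\big).\tag{4}$$

*The first $e+\iota+2q$ components of $\Psi_0(x^*)$ are zero.*

**Proof.** We name the coordinates of $y$ after the corresponding constraint functions. Define a piecewise linear map $\Pi(y)$ with the following components, where activity refers to $x^*$:

- the $h_j$, the $H_i$ $(i\in I_{0+})$, and, for each pair $(P_i,Q_i)$, the minimum of its active members;
- the maximum of the active $g_i$, the $G_i$ $(i\in I_{+0})$ and the $-H_i$ $(i\in I_{0-})$, provided that this list is nonempty (then $\iota:=1$, otherwise $\iota:=0$);
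- the pairs $(G_i,H_i)$, $i\in I_{00}$.

For $y$ near $\Phi(x^*)$, we have $y\in D$ if and only if $\Pi(y)\in\{0\}^e\times\mathbb R_-^\iota\times\mathcal V^q$.

Let $\bar\Pi$ be a convex combination of the linear pieces of $\Pi$. We claim that $\bar\Pi\Phi'(x^*)$ has full row rank. Suppose that $\Phi'(x^*)^T\bar\Pi^T\xi=0$. Replacing $\xi$ by $-\xi$ if necessary, we may assume that the entry of $\xi$ belonging to the maximum, if there is one, is nonnegative. Then $\bar\Pi^T\xi\in\Lambda(\Phi(x^*))$, so TSCQ gives $\bar\Pi^T\xi=0$. The rows of $\bar\Pi$ are nonzero and have disjoint supports. Hence $\xi=0$.

Consequently, Theorem 3.3 applies to $(x,u)\mapsto(\Pi(\Phi(x)+u),u)$ at $(x^*,0)$. Let $\rho$ be the resulting map, and put

$$\Theta(x,u):=\big(\Pi(\Phi(x)+u),\rho(x,u)\big)\in\mathbb R^n.$$

Then $(x,u)\mapsto(\Theta(x,u),u)$ is $C_0$-bi-Lipschitz near $(x^*,0)$ for some $C_0$. For small $B$ and $\|\Delta\|\le1/(2C_0)$ small enough, it follows that

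$$\big(C_0^{-1}-\|\Delta\|\big)|x-x'|\le|\Psi_\Delta(x)-\Psi_\Delta(x')|\le2C_0|x-x'|.$$

So we can take $C:=2C_0$. The remaining statements follow from the definition of $\Pi$. $\square$

For the converse, we need a way to show that two feasible sets are not homeomorphic. Let $\chi$ be the Euler characteristic of semialgebraic sets, see [6]. It is additive, invariant under semialgebraic bijections, and satisfies $\chi(\mathbb R^s)=(-1)^s$. On compact sets, it is the usual Euler characteristic.

For a semialgebraic set $Z$ and $x\in Z$, let $d^+(x)$ be the local dimension of $Z$ at $x$. Let $d^-(x)$ be the minimum of $d^+$ over a sufficiently small neighborhood of $x$ in $Z$. Both functions are semialgebraic. Define the polynomial

$$\mathcal E(Z):=\sum_{i,j\ge0}\chi\big(\{x\in Z\mid d^+(x)=i+j,\ d^-(x)=j\}\big)\,\sigma^i\tau^j.$$

If $Z$ is compact, then the sets $\{d^+\ge i,\ d^-\le j\}$ are compact and are respected by homeomorphisms. By inclusion and exclusion, *homeomorphic compact semialgebraic sets have the same polynomial $\mathcal E$.*

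As in the classical case [7], we will move a degenerate point into a normal form. The next lemma prepares this. For $y\in D$, call a zero coordinate of $y$ *rigid* if it is an $h_j$, an $H_i$ with $i\in I_{0+}$, or the only zero of a pair $(P_i,Q_i)$. We write $A_J$ for the rows of a matrix $A$ with indices in $J$.

**Lemma 4.2** *Let TSCQ fail at $x^*\in X$. Then, arbitrarily close to $(\Phi(x^*),\Phi'(x^*))$, there is a pair $(y,A)$ with $y\in D$ that admits a unit vector $\zeta\in\Lambda(y)$ whose support $J$ has the following properties:*

*(a) The range of $A_J$ is the orthogonal complement of $\zeta_J$ in $\mathbb R^J$.*

*(b) Either $J$ consists of all zero coordinates of $y$, or all zero coordinates of $y$ are rigid and $|J|=n+1$.*

**Proof.** Start with $y=\Phi(x^*)$, $A=\Phi'(x^*)$ and $0\ne\zeta\in\Lambda(y)$ such that $A^T\zeta=0$. For the moment, let $J$ be the set of all zero coordinates of $y$.

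Suppose that $|J|\ge n+2$ and that some element of $J$ is not rigid. Let $J'$ consist of the nonrigid elements of $J$ other than the $H_i$, $i\in I_{00}$. Then $J'\ne\emptyset$, and $\Lambda(y)$ does not restrict the entries in $J\setminus J'$. Since $\dim\ker A_J^T\ge2$, we can join $\zeta$ to $-\zeta$ within this kernel by a path that avoids zero. Follow the path up to the first point, possibly $\zeta$ itself, at which an entry with index $j\in J'$ vanishes. This point still lies in $\Lambda(y)$, and we take it as the new $\zeta$.

Now move $y_j$ slightly away from zero. Make it negative if it is a $g_i$ or a $G_i$ with $i\in I_{+0}$, and positive otherwise. The table in Section 2 shows that we still have $y\in D$ and $\zeta\in\Lambda(y)$, while $J$ has become smaller.

After finitely many steps, either $|J|\le n+1$, or $|J|\ge n+2$ and all elements of $J$ are rigid. In the second case, replace $J$ by any $n+1$ of its elements, and replace $\zeta$ by a nonzero vector supported there with $A^T\zeta=0$.

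In both cases, $\zeta$ can be approximated within $\Lambda(y)$ by vectors whose support is exactly $J$. Replace $\zeta$ by such a vector, normalize it, and project the columns of $A_J$ onto $\zeta_J^\perp$. This changes $A$ only slightly. Since $|J|-1\le n$, a further small change makes $A_J$ map onto $\zeta_J^\perp$. $\square$

**Lemma 4.3** *Let $X$ be compact, let $W\supseteq X$ be an open ball, and let TSCQ fail at some $x^*\in X$. Then there are maps $\Delta,\tilde\Delta$ with compact support in $W$ and arbitrarily small $C^1$ norm such that $X(\Delta)$ and $X(\tilde\Delta)$ are not homeomorphic. If $l=0$, these sets can be chosen not homotopy equivalent.*

**Proof.** *Step 1: The perturbations.* Let $x^*=0$, and take $y,A,\zeta,J$ from Lemma 4.2. Let the rows of $T$ form an orthonormal basis of $\ker A_J$, which has dimension $s:=n+1-|J|$.

Approximate $\Phi$ in the $C^1$ sense on $W$ by a polynomial map with value $y$ and derivative $A$ at $0$. Near $0$, replace this map by $y+Ax-|Tx|^2\zeta$, using a semialgebraic $C^1$ cutoff. The two maps have the same value and derivative at $0$, so this change is $C^1$-small if the cutoff is scaled to a small ball. Finally, patch the result to $\Phi$ by a fixed cutoff that has compact support in $W$ and equals one on a smaller open ball containing $X$. Call the resulting map $\Phi_0$, and put

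$$\Phi_\varepsilon(x):=\Phi_0(x)+\varepsilon\theta(x)\zeta,\qquad\theta(x):=\theta_0\big(|A_Jx|^2+|Tx|^2\big).$$

Here $\theta_0\ge0$ is a semialgebraic $C^1$ function with $\theta_0(0)=1$ and very small support. If all these changes are small, the set $X_\varepsilon:=\Phi_\varepsilon^{-1}(D)$ lies in the smaller ball. It is then compact and semialgebraic.

Let $K\subseteq\mathbb R^J$ be the cone that describes $D$ near $y$ in the coordinates $J$. It is a product of factors $\{0\}$, half-lines, copies of $\mathcal C$, and $q\ge0$ copies of $\mathcal V$. On a neighborhood of the support of $\theta$, the set $X_\varepsilon$ agrees for small $|\varepsilon|$ with

$$M_\varepsilon:=\big\{x\in\mathbb R^n\mid A_Jx+(\varepsilon\theta(x)-|Tx|^2)\zeta_J\in K\big\}.$$

This is also true in the second case of Lemma 4.2 (b), where $M_0=\{0\}$ and $M_\varepsilon=\emptyset$ for $\varepsilon\ne0$. Outside the support of $\theta$, neither $X_\varepsilon$ nor $M_\varepsilon$ depends on $\varepsilon$. By additivity,

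$$\mathcal E(X_\varepsilon)-\mathcal E(X_0)=\mathcal E(M_\varepsilon)-\mathcal E(M_0).\tag{5}$$

Introduce the coordinates $z:=A_Jx+(\varepsilon\theta(x)-|Tx|^2)\zeta_J$ and $w_i:=(Tx)_i|(Tx)_i|$. By Lemma 4.2 (a), they give a semialgebraic homeomorphism

$$M_\varepsilon\cong\{(z,w)\in K\times\mathbb R^s\mid\psi(z,w)=\varepsilon\tilde\theta(z,w)\},\qquad\psi(z,w):=\zeta_J^Tz+\sum_i|w_i|.$$

Here $\tilde\theta(z,w):=\theta_0(|\pi z|^2+\sum_i|w_i|)$, and $\pi$ is the orthogonal projection onto $\zeta_J^\perp$. The function $\tilde\theta$ is nonnegative and Lipschitz, and $\tilde\theta(0)=1$. We identify $M_\varepsilon$ with this set.

*Step 2: Counting cells.* The signs of the coordinates divide $K\times\mathbb R^s$ into the origin and relatively open orthants of positive dimension, which we call cells. On each cell, $\psi$ is linear, and it is nonzero on every generating ray because $\zeta$ has support $J$. Call the cell *positive*, *negative* or *mixed* according to the signs of $\psi$ on these rays.

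Let $\varepsilon>0$ be small, and let $c$ be a positive or mixed cell. Write its points as $tu+v$. Here $t>0$, the vector $u$ is a strictly positive combination of the positive generators with $\psi(u)=1$, and $v$ is a strictly positive combination of the negative generators ($v=0$ if there are none). The equation of $M_\varepsilon$ becomes

$$t=-\psi(v)+\varepsilon\tilde\theta(tu+v).$$

By the contraction principle, it has exactly one solution $t\ge0$, and this solution is positive. Thus $\chi(c\cap M_\varepsilon)=(-1)^{\dim c-1}$. The negative cells and the origin do not meet $M_\varepsilon$.

For $\varepsilon<0$, the same holds with the signs exchanged. The set $M_0$ consists of the origin and its intersections with the mixed cells, and these again have Euler characteristic $(-1)^{\dim c-1}$.

Let $\nu$ be the number of factors of $K\times\mathbb R^s$ other than $\{0\}$, where $\mathbb R^s$ counts as $s$ factors. For a cell $c$, let $i(c)$ be the number of factors $\mathcal V$ in which $c$ lies at the origin. Let $j(c)$ be the number of those in which it lies in $(\mathbb R_-\times\mathbb R_+)\setminus\{0\}$.

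Near a point of $c\cap M_\varepsilon$, the equation of $M_\varepsilon$ can be solved uniquely and continuously for one nonzero coordinate. Hence $M_\varepsilon$ is locally the product of $\mathcal V^{i(c)}$ and a manifold, possibly with boundary, of dimension $\nu-1-i(c)+j(c)$. At this point we therefore have $d^-=\nu-1+j(c)$ and $d^+=d^-+i(c)$, for all small $|\varepsilon|$ including $\varepsilon=0$.

The mixed cells now cancel in (5), and we obtain

$$\mathcal E(X_\varepsilon)-\mathcal E(X_0)=\tau^{\nu-1}(\sigma^q-S_\pm)-\mu\qquad\text{for small }\pm\varepsilon>0.\tag{6}$$

Here $\mu$ is the monomial contributed by the origin of $M_0$,

$$S_+:=\sigma^q+\sum_{c\text{ positive}}(-1)^{\dim c}\sigma^{i(c)}\tau^{j(c)},$$

and $S_-$ is defined in the same way with the negative cells.

*Step 3: Evaluation.* Both $S_+$ and $S_-$ are products over the factors of $K\times\mathbb R^s$ other than $\{0\}$.

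- On a half-line, $\psi$ is negative since $\zeta\in\Lambda(y)$. Such a factor contributes $1$ to $S_+$ and $0$ to $S_-$.
- On a factor $\mathcal C$ or $\mathbb R$, both rays have the same sign. Such a factor contributes $-1$ to one product and $1$ to the other.
- A factor $\mathcal V$ with multiplier $(\alpha,\beta)$ contributes $\sigma-\Gamma(\alpha,\beta)$ to $S_+$ and $\sigma-\Gamma(-\alpha,-\beta)$ to $S_-$, where

$$\Gamma(\alpha,\beta)=\begin{cases}\tau,&\text{if }\alpha<0,\\ 1,&\text{if }\alpha>0>\beta,\\ 1+\tau,&\text{if }\alpha>0,\ \beta>0.\end{cases}$$

Assume that $X_\varepsilon$ and $X_{-\varepsilon}$ are both homeomorphic to $X_0$. Then (6) gives

$$S_+=S_-=\sigma^q-\mu\tau^{1-\nu}.\tag{7}$$

If $q=0$, then $S_+=\pm1$, whereas the right-hand side of (7) vanishes at $\sigma=\tau=1$.

If $q=1$, then $S_-=S_+\ne0$ excludes half-lines. Exactly one of $\Gamma(\alpha,\beta)$ and $\Gamma(-\alpha,-\beta)$ has a nonzero constant term, so $S_+\ne S_-$.

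If $q\ge2$, put $\tau=1$. The coefficient of $\sigma^{q-1}$ in $S_+$ has modulus at least $q$, whereas on the right-hand side of (7) it has modulus at most $1$.

Each case is contradictory, which proves the first assertion. If $l=0$, then $q=0$, and (6) at $\sigma=\tau=1$ gives $\chi(X_\varepsilon)-\chi(X_0)=-S_+=\pm1$ for $\varepsilon>0$. This proves the second assertion. $\square$

These lemmas yield the main result of the paper.

**Theorem 4.4** *Let the feasible set $X$ of (1) be compact, and let $W\supseteq X$ be an open ball. Below, $\Delta$ ranges over the $C^1$ maps with compact support in $W$. The following statements are equivalent:*

*(a) TSCQ holds at every point of $X$.*

*(b) There are $C,\varepsilon>0$ such that, whenever $\|\Delta\|<\varepsilon$, some $C$-bi-Lipschitz homeomorphism $\varphi$ of $\mathbb R^n$ satisfies $\varphi(X)=X(\Delta)$ and $\sup_x|\varphi(x)-x|\le C\sup_x|\Delta(x)|$.*

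*(c) $X$ is topologically stable.*

*If $l=0$, they are also equivalent to:*

*(d) $X(\Delta)$ is homotopy equivalent to $X$ whenever $\|\Delta\|$ is sufficiently small.*

**Proof.** Clearly (b) implies (c), and (c) implies (d). By Lemma 4.3, (c) implies (a), and so does (d) if $l=0$.

Assume (a). Cover $X$ by finitely many balls $B_1,\dots,B_N$ from Lemma 4.1. Choose smooth functions $\vartheta_i\ge0$ with compact support in $B_i$ such that $\sum_i\vartheta_i\le1$, with equality on an open set $O\supseteq X$. Put $\Delta_i:=(\vartheta_1+\dots+\vartheta_i)\Delta$ and $\Delta_0:=0$. The norms $\|\Delta_i\|$ are bounded by a fixed multiple of $\|\Delta\|$.

For small $\|\Delta\|$, the charts $\Psi_{\Delta_{i-1}}$ and $\Psi_{\Delta_i}$ belonging to $B_i$ are defined, and they agree outside the support of $\vartheta_i$. By Lemma 2.4, $\varphi_i:=\Psi_{\Delta_i}^{-1}\circ\Psi_{\Delta_{i-1}}$ extends to a bi-Lipschitz homeomorphism of $\mathbb R^n$ whose constant does not depend on $\Delta$. By (4), it maps $X(\Delta_{i-1})$ onto $X(\Delta_i)$. Since $\Theta$ is Lipschitz, it moves points by at most a fixed multiple of $\sup|\Delta|$.

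On the compact set $cl(W)\setminus O$, the distance from $\Phi(x)$ to $D$ is bounded away from zero. For small $\|\Delta\|$, both $X(\Delta_N)$ and $X(\Delta)$ therefore lie in $O$, where $\Delta_N=\Delta$. Hence they coincide, and $\varphi:=\varphi_N\circ\dots\circ\varphi_1$ satisfies (b). $\square$

We record three consequences. The first is a local result that needs no compactness. For $m=p=l=0$, its only hypothesis is MFC at one point.

**Corollary 4.5** *Let TSCQ hold at $x^*\in X$. Then, for every sufficiently small closed ball $\bar B$ centered at $x^*$, the set $X(\Delta)\cap\bar B$ is homeomorphic to $X\cap\bar B$ whenever $\|\Delta\|$ is small enough. If $l=0$, then $X$ is near $x^*$ a Lipschitz manifold, possibly with boundary, of dimension $n-p-k$.*

**Proof.** The second statement is contained in (4). For the first one, add the constraint $|x-x^*|^2-R^2\le0$ to (1). By Theorem 4.4, it suffices to verify TSCQ for the enlarged system when $R$ is small.

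Since TSCQ holds at $x^*$, there is a $c>0$ such that $|\Phi'(x)^T\zeta|\ge c|\zeta|$ for all $x\in X$ near $x^*$ and all $\zeta\in\Lambda(\Phi(x))$. This settles the points with $|x-x^*|<R$.

Now let $|x-x^*|=R$ and $\Phi'(x)^T\zeta+\lambda(x-x^*)=0$ with $\lambda\ge0$. Then $\lambda R\ge c|\zeta|$. If $\zeta_j\ne0$, then $\Phi_j(x)=\Phi_j(x^*)=0$, and so $\Phi_j'(x)(x-x^*)=o(R)$. Multiplying the equation by $x-x^*$ gives $\lambda R^2=|\zeta|\,o(R)$. For small $R$, this forces $\zeta=0$ and $\lambda=0$. $\square$

The second consequence concerns the lower level sets $X^c:=\{x\in X\mid f(x)\le c\}$. Their topology was studied in [5, 10] under linear independence. For MPECs, the points excluded below are exactly the C-stationary points of [11].

**Corollary 4.6** *Let $a<b$, let $X^b$ be compact, and let TSCQ hold on $X^b$. Assume that no $x\in X$ with $a\le f(x)\le b$ admits a $\zeta\in\Lambda(\Phi(x))$ with $\nabla f(x)+\Phi'(x)^T\zeta=0$. Then $X^a$ and $X^b$ are homeomorphic.*

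**Proof.** For $c\in[a,b]$, the system enlarged by $f-c\le0$ satisfies TSCQ at all feasible points. By Theorem 4.4, the homeomorphism type of $X^c$ is locally constant on $[a,b]$. $\square$

One reason given in [8] for treating MPVCs as a class of their own is that their MPEC reformulation from [1] introduces nonunique variables. The third consequence shows that this defect can be removed only at the price of regularity.

**Corollary 4.7** *Let $x^*$ be a feasible point of an MPVC at which TSCQ holds and $I_{00}\ne\emptyset$. Let a homeomorphism map a neighborhood of $x^*$ in $X$ onto a relatively open subset of the feasible set of an MPEC with $C^1$ data, in any number of variables. Then this MPEC violates TSCQ at the image of $x^*$.*

**Proof.** By (4), every neighborhood of $x^*$ in $X$ contains points of different local dimensions. By Corollary 4.5, this cannot happen for an MPEC at a point where TSCQ holds. $\square$

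## 5 Relation to Other Constraint Qualifications

For an MPVC, Motzkin's theorem of the alternative shows that MPVC-MFCQ from [8] is the condition of Definition 2.2 with the cone $\mathbb R^2$ at $I_{00}$ reduced to $\mathbb R_+\times\mathbb R$. Hence TSCQ implies MPVC-MFCQ. It is itself implied by MPVC-LICQ, the linear independence of the gradients of all constraint functions that vanish at the point.

For an MPEC, MPEC-MFCQ from [11] is obtained by enlarging the cone $\{\alpha\beta\ge0\}$ to $\mathbb R^2$. Hence it implies TSCQ. The converse fails for $P_1(x)=Q_1(x)=x$ on $\mathbb R$.

Thus MPEC-MFCQ demands more than stability. The following example shows that MPVC-MFCQ demands less.

**Example 5.1** In $\mathbb R^3$, let

$$g_1(x):=|x|^2-1,\qquad H_1(x):=x_2,\qquad H_2(x):=x_3,\qquad G_1(x):=G_2(x):=x_1.$$

The feasible set is an octant of the unit ball with a segment attached at the origin. MPVC-MFCQ holds at every feasible point: the only linear dependence among the active gradients is $\nabla G_1-\nabla G_2=0$, and its coefficients have opposite signs. The Slater-type condition MPVC-SCQ from [8] holds as well, with $\hat x=0$.

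TSCQ fails at the origin. Indeed, replacing $G_2$ by $x_1+\varepsilon$ creates feasible points of local dimension two, whereas $X$ has only the local dimensions one and three. $\Diamond$

We finally turn to the two conditions of Definition 2.3.

**Theorem 5.2** *There is a system of $k=14$ complementarity constraints with linear functions $P_i,Q_i$ on $\mathbb R^{17}$ that satisfies MFC, but not SMFC, at the origin.*

**Proof.** *Step 1: A tiling of $\mathbb R^3$.* With indices modulo $5$, put

$$a_i:=\big(\cos(2\pi i/5),\ \sin(2\pi i/5),\ 1\big)^T.$$

Any three of these vectors are linearly independent. The planes $a_i^\perp$ cut $\mathbb R^3$ into open chambers. We label a chamber by the set $\{i\mid a_i^T\lambda<0\}$, where $\lambda$ is any of its points. The labels that occur are exactly the cyclic intervals, including the empty set and the full set.

Define six sets of vectors and the corresponding cones by

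$$\mathcal A_*:=\{a_0,\dots,a_4\},\qquad\mathcal A_j:=\{a_{j-1},-a_j,a_{j+2}\}\quad(j=0,\dots,4),$$

$$K_j:=\{\lambda\mid v^T\lambda\ge0\ \ \forall v\in\mathcal A_j\}\quad(j=*,0,\dots,4).$$

The cone $K_*$ is the closure of the chamber $\emptyset$. For $j\ne*$, the cone $K_j$ is the closure of the union of the chambers $\{j\}$ and $\{j,j+1\}$. Hence the twelve cones $\pm K_j$ cover $\mathbb R^3$, and every chamber lies in exactly one of them.

For $\varepsilon>0$ and $v\in\mathcal A_j$, put $b_{j,v}:=v+\varepsilon\sum_{v'\in\mathcal A_j}v'$. Since each $\mathcal A_j$ spans $\mathbb R^3$, we obtain:

$$\text{for each }\lambda\ne0\text{ there is a }j\text{ such that all }b_{j,v}^T\lambda,\ v\in\mathcal A_j,\text{ have the same strict sign.}\tag{8}$$

*Step 2: The system satisfies MFC.* Write the vectors of $\mathbb R^{20}$ as $u=(u_{j,v})$, with six blocks indexed by $j$. Our space of variables is

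$$Y:=\Big\{u\ \Big|\ \sum_{j,v}u_{j,v}b_{j,v}=0\Big\},$$

which has dimension $17$ by (8). For each block, with entries $u_1,\dots,u_r$, introduce the $r-1$ pairs

$$P=u_s,\qquad Q=-(u_{s+1}+\dots+u_r)\qquad(s=1,\dots,r-1).$$

This gives $4+5\cdot2=14$ pairs.

A convex combination of one pair is a linear form $u_s-\theta_s(u_s+\dots+u_r)$ with $\theta_s\in[0,1]$. Choose one such form for every pair. Solving recursively within each block, we see that their common kernel in $\mathbb R^{20}$ is

$$Z_\omega:=\{(t_j\omega_j)_j\mid t\in\mathbb R^6\},$$

where each $\omega_j$ is a vector of convex weights. Every family $\omega$ of such vectors arises in this way.

By (8), the six vectors $\sum_v\omega_{j,v}b_{j,v}$ span $\mathbb R^3$. Hence $\dim(Z_\omega\cap Y)=3=17-14$. The fourteen forms are therefore linearly independent on $Y$, so MFC holds for every $\varepsilon>0$.

*Step 3: SMFC fails for small $\varepsilon$.* Suppose that SMFC holds, with a $14$-dimensional subspace $E\subseteq Y$. Then $E\oplus Z_\omega=\mathbb R^{20}$ for every $\omega$. The orthogonal complement $N_\varepsilon$ of $E$ in $\mathbb R^{20}$ has dimension $6$ and contains all vectors $(b_{j,v}^T\lambda)_{j,v}$. Moreover, $N_\varepsilon\cap Z_\omega^\perp=\{0\}$ for every $\omega$. This means that every nonzero element of $N_\varepsilon$ has a block whose entries have the same strict sign.

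Assume that this happens along a sequence $\varepsilon\downarrow0$. By compactness of the Grassmannian, we obtain a limit subspace $N$ of dimension $6$. It contains all vectors $(v^T\lambda)_{j,v}$, and each of its elements has a *one-signed* block, that is, a nonnegative or nonpositive one.

Let $c\in N$. If $v=\pm a_i$ belongs to $\mathcal A_j$, put $\tilde c_{j,i}:=\pm c_{j,v}$ with the same sign. Consider two chambers whose labels differ only in $i$. Suppose that they lie in $\pm K_j$ and $\pm K_{j'}$ with $j\ne j'$, and that $a_i^T\lambda>0$ on the first one. We claim that

$$\tilde c_{j,i}=\tilde c_{j',i}.\tag{9}$$

Choose $\lambda$ in the relative interior of the common wall, and let $\lambda'\in\mathbb R^3$ be arbitrary. For small $t>0$, consider

$$\big(v^T(\lambda+t\lambda')\big)_{j,v}+tc\in N.$$

The point $\lambda$ lies in only two of the twelve cones. Hence all blocks other than $j$ and $j'$ have entries of both strict signs. In these two blocks, the entries that do not belong to $a_i$ keep their strict sign. Consequently, block $j$ is one-signed only if $a_i^T\lambda'+\tilde c_{j,i}\ge0$, and block $j'$ is one-signed only if $a_i^T\lambda'+\tilde c_{j',i}\le0$. One of these inequalities must hold for every $\lambda'$, so $\tilde c_{j,i}\ge\tilde c_{j',i}$. Applying this to $-c$ proves (9).

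The vector $\pm a_i$ occurs in the four blocks $*$, $i$, $i+1$ and $i+3$. The following pairs of chambers connect them.

| Chambers | Cones |
|---|---|
| $\emptyset$ and $\{i\}$ | $K_*$ and $K_i$ |
| $\{i+1\}$ and $\{i,i+1\}$ | $K_{i+1}$ and $K_i$ |
| $\{i+1,i+2\}$ and $\{i,i+1,i+2\}$ | $K_{i+1}$ and $-K_{i+3}$ |

By (9), the number $\tilde c_{j,i}$ depends only on $i$. Hence $\dim N\le5$, a contradiction. $\square$

The relations for the two classes can be summarized as follows:

$$
\begin{array}{lccccc}
\text{MPVC:}&\text{MPVC-LICQ}&\Longrightarrow&\text{TSCQ}&\Longrightarrow&\text{MPVC-MFCQ}\\[4pt]
\text{MPEC:}&\text{MPEC-MFCQ}&\Longrightarrow&\text{TSCQ}\\[4pt]
m=p=l=0:&\text{SMFC}&\Longrightarrow&\text{TSCQ}&\Longleftrightarrow&\text{MFC}
\end{array}
$$

None of the one-sided implications can be reversed. For the first one, this is already the case for standard nonlinear programs.

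## 6 Final Remarks

For compact feasible sets and $C^1$ data, TSCQ has the same meaning for (1) that MFCQ has for standard programs. The characterization also bears on the suggestion in [8] that MPVCs are simpler than MPECs. For an MPVC, TSCQ at a given point is an ordinary Mangasarian-Fromovitz condition, so it can be checked by a rank test and one linear program. For the MPEC constraints $P(x)=x$, $Q(x)=Mx$, TSCQ at the origin says that $M$ is a P-matrix, and deciding this is co-NP-complete [3]. The geometry, on the other hand, is simpler for MPECs: their stable feasible sets are manifolds with boundary, while those of MPVCs are not as soon as $I_{00}\ne\emptyset$ at some point.

Three questions remain open. Our proof of Theorem 3.3 uses the finite number of pieces and does not cover arbitrary Lipschitz maps. For $l>0$, we have not characterized the stability of the homotopy type. Finally, we do not know the smallest number of complementarity constraints for which MFC and SMFC differ.
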